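# A Short Proof That Log-Concave Advice Is Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Kontonis, Tzamos, Vakilian and Zarifis (2021) showed that consistent and robust strategies for ski-rental and for the prophet inequality can be learned from few samples of log-concave distributions. We give short, self-contained proofs of both theorems at full strength. Log-concavity enters through a single inequality, $\mathbf E(X-t)_+\le \mathbf E[X]\Pr[X\ge t]$, and the only concentration bound we need is Chebyshev's. For ski-rental, it is enough to estimate the mean and choose between two explicit buying times. For the prophet inequality, one pathwise inequality replaces the analysis of the dynamic program. Finally, a separate short argument reduces the dependence of the sample size on the number of distributions from cubic to linear.

## 1. Introduction

An online algorithm must act before it has seen its whole input, but it often has access to past inputs. Diakonikolas et al. (2021), henceforth DKTVZ, model such advice as independent samples from an unknown distribution. They ask for a strategy that is nearly optimal when the distribution is well behaved and that keeps a worst-case guarantee otherwise.

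Their main theorem achieves this for ski-rental under log-concave distributions, and a companion theorem does so for the prophet inequality. The ski-rental proof first learns an arbitrary distribution well enough for an additive guarantee. It then makes that guarantee multiplicative, and finally applies a general theorem on combining online algorithms. In this work, we show that all three stages can be omitted.

### 1.1. Problem Statement

All inputs are non-negative. A distribution is *log-concave* if it has a density $p$ such that $\log p:\mathbb R\to[-\infty,\infty)$ is concave. We write $z_+=\max(z,0)$, and arithmetic operations take unit time.

Let $\mathrm{cost}(\mathcal A;D)$ be the expected cost of a strategy $\mathcal A$ on an input drawn from $D$. Let $\mathrm{OPT}_D$ be the best expected cost of an online strategy that knows $D$. Let $\mathrm{OPT}_{\mathrm{ONL}}$ be the expected cost on $D$ of the classical online algorithm $\mathcal A_{\mathrm{ONL}}$ with optimal worst-case competitive ratio.

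**Robustness and Consistency.** Following DKTVZ, a learned strategy is *$\alpha$-consistent* if it costs at most $\alpha\,\mathrm{OPT}_D$ when $D$ is log-concave. It is *$\beta$-robust* if it costs at most $\beta\,\mathrm{OPT}_{\mathrm{ONL}}$ for every other $D$. For maximization problems, cost becomes gain and the ratios are inverted.

Our proofs are guided by the following question.

> *How little does a consistent and robust strategy need to learn about the distribution?*

### 1.2. Our Results

Throughout, $\lambda>1$ and $\varepsilon,\delta\in(0,1]$. The constants hidden in $O(\cdot)$ are absolute.

**Ski Rental.** Our first proof is of Result 1 (Theorem 2.9) of DKTVZ. It also removes the logarithmic factors in $1/\varepsilon$.

**Result 1.** *With $O(\varepsilon^{-2}\log(2/\delta))$ samples and linear time, one can learn a ski-rental strategy that, with probability at least $1-\delta$, is $\lambda(1+\varepsilon)$-consistent and $\frac{\lambda}{\lambda-1}$-robust (see Theorem 2.3).*

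**Prophet Inequality.** Our second proof is of their Result 2 (Theorem 3.3).

**Result 2.** *With $O(n^3\varepsilon^{-2}\log(2n/\delta))$ samples and linear time, one can learn a stopping strategy for $n$ distributions that, with probability at least $1-\delta$, is $\lambda(1+\varepsilon)$-consistent and $\frac{2\lambda}{\lambda-1}$-robust (see Theorem 3.1).*

DKTVZ observe that $\Omega(n)$ samples are necessary and leave the right dependence on $n$ open. Theorem 3.4 shows that $O(n\varepsilon^{-2}\log(2/\delta))$ samples suffice. Neither result above depends on that theorem.

*Table 1. The steps of the original proofs and what takes their place.*

| Step | DKTVZ | This paper |
|---|---|---|
| Log-concavity | Monotone hazard rate and reverse Hölder, both quoted | Lemma 2.1, proved from the definition |
| Ski-rental optimum | Differentiation and case analysis | Inequality (2) |
| Ski-rental learning | DKW inequality, stability in Kolmogorov distance, truncation, additive-to-multiplicative reduction | Estimate the mean |
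| Ski-rental robustness | Combiner of Mahdian et al. (2012) | Inequality (3) |
| Prophet consistency | Optimal dynamic program, induction on compounded errors | Inequality (4) |
| Prophet robustness | Single-sample theorem, quoted | Same theorem, proved by symmetry |

### 1.3. Related Work

**Ski Rental with Advice.** Our two buying times are those of the deterministic algorithm of Purohit et al. (2018), with the estimated mean playing the role of their prediction. Kang et al. (2025) observe that, for a known discrete log-concave prior, their Bayesian rule decides on the first day by comparing the mean with the price. Kim and Fan (2026) clamp the optimal threshold of a predicted distribution between the two buying times of Purohit et al. Their consistency bound depends on the distance between the predicted and true distributions, whereas we only need the mean to be accurate.

**Classical Tools.** Lemma 2.1 is known in reliability theory, where (1) is called "new better than used in expectation" (Barlow & Proschan, 1975). Lemma 2.2 is the median-of-means estimator (Nemirovsky & Yudin, 1983), which DKTVZ also use for the prophet inequality. Lemma 3.3 is due to Rubinstein et al. (2020). Our proof of it follows the case split of Ezra (2024), with symmetry in place of integration. Zhang (2026, Appendix A) gives a closely related argument. We claim no novelty for these three lemmas and prove them so that no work is hidden. The random mixture in Theorem 3.1 is that of DKTVZ.

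**Comparison with (Jin et al., 2024).** For values in $[0,1]$, Jin, Kesselheim, Ma and Singla learn a stopping rule with additive error $\varepsilon$ from $O(\varepsilon^{-2}\log^2(1/\delta))$ samples per distribution. They bound the loss by partial sums of one-step estimation errors and view these sums as a martingale in reverse order. Our inequality (5) is a form of their first step. We obtain it directly from the familiar split of a reward into threshold and surplus (Samuel-Cahn, 1984; Kleinberg & Weinberg, 2012). Theorem 3.4 adapts their second step to unbounded values and multiplicative error.

## 2. Ski-Rental

This section proves Result 1. Subsection 2.1 contains everything we use about log-concave distributions, and Subsection 2.2 gives the strategy.

### 2.1. Estimation under Log-Concave Distributions

In this subsection, $X\ge0$ has a log-concave density $p$, mean $\mu$, and tail $S(t)=\Pr[X\ge t]$.

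**Lemma 2.1.** *The mean $\mu$ is finite, $\mathbf E[X^2]\le2\mu^2$, and*
$$\mathbf E(X-t)_+\le \mu\,S(t)\qquad\text{for all }t\ge0. \tag{1}$$

*Proof.* Let $x\le y$ and $t\ge0$. The points $x+t$ and $y$ lie between $x$ and $y+t$, and the two pairs have the same sum. Concavity of $\log p$ therefore gives $p(x)p(y+t)\le p(x+t)p(y)$. Fix $s\ge 0$ and integrate over $x\in[0,s]$ and $y\in[s,\infty)$:
$$(1-S(s))\,S(s+t)\le (S(t)-S(s+t))\,S(s).$$
That is, $S(s+t)\le S(s)S(t)$. In particular, $S$ decays geometrically, so $\mu<\infty$. Integrating the last inequality over $s\ge0$ gives (1). Integrating (1) over $t\ge0$ gives $\mathbf E[X^2]/2\le\mu^2$. □

**Lemma 2.2.** *Let $t\ge0$ and $\gamma,\delta\in(0,1]$. From $O(\gamma^{-2}\log(2/\delta))$ samples, one can compute in linear time a non-negative number that is within $\gamma\mu$ of $\mathbf E(X-t)_+$ with probability at least $1-\delta$.*

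*Proof.* Let $k$ be the least odd integer with $k\ge\log_2(1/\delta)$. Average $(X-t)_+$ over each of $k$ independent groups of $\lceil32/\gamma^2\rceil$ samples, and return the median of the averages, found by linear-time selection.

The variance of $(X-t)_+$ is at most $\mathbf E[X^2]\le2\mu^2$. By Chebyshev's inequality, each average errs by more than $\gamma\mu$ with probability at most $1/16$. The median errs only if at least half of the averages do, which has probability at most $2^k16^{-k/2}\le\delta$. □

### 2.2. Consistency and Robustness from the Mean

Renting costs one per unit of time, and buying costs $b>0$. A strategy is a possibly random buying time $T\in[0,\infty]$. On a season of length $x$ it pays
$$\mathrm{cost}(T;x)=\min(x,T)+b\,\mathbf 1\{x\ge T\}.$$
No strategy pays less than the offline optimum $\min(x,b)$.

**Algorithm 1** Ski-rental from the mean

1. If $\lambda>2$, return $\mathcal A_{\mathrm{ONL}}$ (Karlin et al., 1994).
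2. Compute an estimate $\hat\mu$ of the mean by Lemma 2.2, with $t=0$ and $\gamma=\varepsilon/2$.
3. If $\hat\mu<b$, return $T=b/(\lambda-1)$. Otherwise, return $T=(\lambda-1)b$.

The formal version of Result 1 is as follows.

**Theorem 2.3.** *Algorithm 1 uses $O(\varepsilon^{-2}\log(2/\delta))$ samples from $D$ and linear time. For every $D$, its output $\mathcal A$ always satisfies*
$$\mathrm{cost}(\mathcal A;D)\le\tfrac{\lambda}{\lambda-1}\,\mathrm{OPT}_{\mathrm{ONL}}.$$
*If $D$ is log-concave, then with probability at least $1-\delta$,*
$$\mathrm{cost}(\mathcal A;D)\le\lambda(1+\varepsilon)\,\mathrm{OPT}_D.$$

*Proof.* We use one lower bound and one upper bound. If $X\sim D$ is log-concave, then (1) gives, for every finite $T$,
$$\mathrm{cost}(T;D)=\mu-\mathbf E(X-T)_++bS(T)\ \ge\ (1-S(T))\,\mu+S(T)\,b\ \ge\ \min(\mu,b). \tag{2}$$
Never buying costs $\mu$, and randomizing only averages these costs. Hence $\mathrm{OPT}_D\ge\min(\mu,b)$.

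For the upper bound, let $0<T<\infty$. Since $\mathbf 1\{x\ge T\}\le\min(x/T,1)$,
$$\mathrm{cost}(T;x)\le\min\{(1+b/T)\,x,\ T+b\}. \tag{3}$$

Taking $T=b$ shows that the optimal competitive ratio is at most $2$. So $\mathcal A_{\mathrm{ONL}}$ is $2$-consistent, and it is $1$-robust by definition. This settles the case $\lambda>2$.

Now let $\lambda\le2$ and put $\beta=\lambda/(\lambda-1)\ge\lambda$. By (3), the strategy returned in step 3 pays at most
$$\min(\lambda x,\beta b)\quad\text{if }\hat\mu<b,\qquad\qquad \min(\beta x,\lambda b)\quad\text{if }\hat\mu\ge b.$$
Both quantities are at most $\beta\min(x,b)$. This proves robustness, even against the offline optimum.

If $D$ is log-concave, then $|\hat\mu-\mu|\le\varepsilon\mu/2$ with probability at least $1-\delta$. On this event, $\mu/(1+\varepsilon)\le\hat\mu\le(1+\varepsilon)\mu$.

- If $\hat\mu<b$, the expected cost is at most $\lambda\mu$, and $\mu\le(1+\varepsilon)b$.
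- If $\hat\mu\ge b$, the expected cost is at most $\lambda b$, and $b\le(1+\varepsilon)\mu$.

In both cases the expected cost is at most $\lambda(1+\varepsilon)\min(\mu,b)\le\lambda(1+\varepsilon)\mathrm{OPT}_D$. □

For $\lambda=1$, step 3 either never buys or buys at once, at expected cost $\mu$ or $b$. The same two cases then give the $(1+\varepsilon)$-approximation of DKTVZ (their Theorem 2.5).

## 3. Prophet Inequality

This section proves Result 2. Independent values $X_1\sim D_1,\dots,X_n\sim D_n$ arrive in order, and a strategy may accept one of them on arrival. Its *gain* is the expected accepted value, and $\mathrm{OPT}$ is the best gain of an online strategy that knows the distributions. For thresholds $T=(T_1,\dots,T_n)$ with $T_n=0$, we write $\mathrm{gain}(T)$ for the gain of accepting the first $X_i\ge T_i$. We prove robustness against $\mathbf E[\max_iX_i]$, which is at least $\mathrm{OPT}_{\mathrm{ONL}}$.

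**Theorem 3.1.** *From $O(n^3\varepsilon^{-2}\log(2n/\delta))$ samples, one can compute in linear time a randomized strategy $\mathcal A$ such that, for all distributions,*
$$\mathrm{gain}(\mathcal A)\ge\tfrac{\lambda-1}{2\lambda}\,\mathbf E[\max_iX_i].$$
*If every $D_i$ is log-concave, then $\mathrm{gain}(\mathcal A)\ge\mathrm{OPT}/(\lambda(1+\varepsilon))$ with probability at least $1-\delta$.*

The strategy mixes two rules, one for each guarantee.

**Lemma 3.2.** *Suppose that every $D_i$ is log-concave. From $O(n^2\varepsilon^{-2}\log(2n/\delta))$ samples of each, one can compute in linear time thresholds $T$ such that $\mathrm{gain}(T)\ge\mathrm{OPT}/(1+\varepsilon)$ with probability at least $1-\delta$.*

**Lemma 3.3** (Rubinstein et al., 2020)**.** *For arbitrary distributions, draw one sample $Y_i\sim D_i$ for each $i$, and accept the first $X_i$ that exceeds all the samples. Break ties by independent uniform tags on the $2n$ numbers. This rule has gain at least $\frac12\mathbf E[\max_iX_i]$.*

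The gain in Lemma 3.3 is averaged over the $Y_i$. These $n$ samples therefore count as part of the strategy's own randomness, as they do in the proof of DKTVZ.

*Proof of Lemma 3.2.* Set $T_n=0$. For $i=n,\dots,1$, use the samples of $D_i$ to compute an estimate $\hat a_i\ge0$ of
$$a_i=\mathbf E_{X_i}(X_i-T_i)_+,$$
and set $T_{i-1}=T_i+\hat a_i$. Thus $T_j=\sum_{i>j}\hat a_i$. Write $e_i=\hat a_i-a_i$ and $A=\sum_ia_i$.

Fix the samples. Let $\tau$ be the index accepted by an arbitrary online strategy. Values are non-negative, so we may assume that it always accepts one. Then
$$X_\tau\le T_\tau+\sum_{i\le\tau}(X_i-T_i)_+, \tag{4}$$
with equality for the threshold rule $T$. The event $\{\tau\ge i\}$ is independent of $X_i$, so taking expectations gives
$$\mathbf E[X_\tau]\ \le\ \sum_i\Pr[\tau<i]\,\hat a_i+\sum_i\Pr[\tau\ge i]\,a_i\ =\ A+\sum_i\Pr[\tau<i]\,e_i, \tag{5}$$
again with equality for the threshold rule. Subtract this equality from (5). Two probabilities differ by at most $1$, so
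$$\mathrm{OPT}-\mathrm{gain}(T)\le\sum_i|e_i|.$$

The threshold $T_i$ does not depend on the samples of $D_i$. We may therefore obtain $\hat a_i$ from Lemma 2.2, with $t=T_i$, $\gamma=\varepsilon/(2n)$ and failure probability $\delta/n$. Always accepting $X_i$ is a valid strategy, so $\mathbf E[X_i]\le\mathrm{OPT}$. By a union bound, $\sum_i|e_i|\le\frac\varepsilon2\mathrm{OPT}$ with probability at least $1-\delta$. Finally, $1-\varepsilon/2\ge1/(1+\varepsilon)$. □

*Proof of Lemma 3.3.* Fix $t\ge0$ and condition on $\max_iX_i>t$. We show that the rule accepts a value above $t$ with probability at least $1/2$. Multiplying by $\Pr[\max_iX_i>t]$ and integrating over $t$ then proves the lemma. We condition further on which of two cases holds.

1. Suppose $\max_iY_i>t$. The vectors $X$ and $Y$ are then conditionally i.i.d., so the largest of all $2n$ numbers belongs to $X$ with probability $1/2$. When it does, the rule accepts a value that is at least $\max_iY_i>t$.

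2. Suppose $\max_iY_i\le t$. Condition also on the first index $j$ with $X_j>t$. The rule accepts $X_j$ if it reaches it, which is certain when $j=1$. For $j>1$, the prefixes $(X_i)_{i<j}$ and $(Y_i)_{i<j}$ are conditionally i.i.d., because each is conditioned only on having all entries at most $t$. With probability $1/2$, the largest entry of the two prefixes is a sample, and then the rule reaches $X_j$. □

*Proof of Theorem 3.1.* Use the thresholds of Lemma 3.2 with probability $1/\lambda$, and the rule of Lemma 3.3 otherwise. Gains are non-negative, so each guarantee follows by keeping only the corresponding term of the mixture. □

This completes the proofs of Results 1 and 2. We close by letting the errors in (5) cancel, which lowers the sample size in Theorem 3.1 to $O(n\varepsilon^{-2}\log(2/\delta))$. We use the inequality of Ville (1939): a non-negative supermartingale that starts at $1$ ever reaches a level $c>0$ with probability at most $1/c$.

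**Theorem 3.4.** *The guarantee of Lemma 3.2 also holds when each $\hat a_i$ is the plain average of $(X_i-T_i)_+$ over $m=\lceil256\,\varepsilon^{-2}\ln(2/\delta)\rceil$ samples of $D_i$.*

*Proof.* The procedure commutes with scaling, so assume $\mathrm{OPT}=1$. Then $\mathbf E[X_i]\le1$ for all $i$.

Condition on the samples of $D_{i+1},\dots,D_n$, which determine $T_i$ and $a_i$, and let $Z=(X_i-T_i)_+$. By (1), $\mathbf E(Z-u)_+\le\Pr[Z\ge u]$ for $u>0$. For $k\ge2$, multiply by $k(k-1)u^{k-2}$ and integrate over $u$ to get $\mathbf E[Z^k]\le k\,\mathbf E[Z^{k-1}]$. Hence $\mathbf E[Z^k]\le k!\,a_i$, and for $|s|\le1/2$,
$$\mathbf E[e^{sZ}]\le1+sa_i+a_i\sum_{k\ge2}|s|^k\le\exp(sa_i+2s^2a_i).$$
The $m$ samples of $D_i$ are independent, so
$$M_j=\exp\Big(m\sum_{i>j}(se_i-2s^2a_i)\Big),\qquad j=n,n-1,\dots,0,$$
is a non-negative supermartingale that starts at $M_n=1$.

Let $\gamma=\varepsilon/16$, and apply Ville's inequality with $s=\pm\gamma$ and $c=2/\delta$. With probability at least $1-\delta$, every $j$ satisfies
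$$\Big|\sum_{i>j}e_i\Big|\le2\gamma A+\frac{\ln(2/\delta)}{m\gamma}\le\gamma(2A+1)=:r.$$
Fix samples for which this holds. The last sum in (5) equals $\mathbf E_\tau\big[\sum_{i>\tau}e_i\big]$, so it lies in $[-r,r]$. Therefore
$$A-r\le\mathrm{gain}(T)\le1\le A+r.$$
From $A-r\le1$ we get $A\le(1+\gamma)/(1-2\gamma)\le3/2$, and so $r\le4\gamma$. We conclude that $\mathrm{gain}(T)\ge1-2r\ge1-\varepsilon/2\ge1/(1+\varepsilon)$. □
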